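\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\popt}{p_{\mathrm{opt}}}

\begin{document}
\title{A Single Cliff: Demand and Supply of Bandwagon Goods\\ on Homogeneous Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fully connected market for a bandwagon good, a monopolist prices slightly below the point where demand collapses. This is the {\it curse of coordination} of Gordon, Nadal, Phan and Semeshenko. We study the same market when each customer responds only to his neighbours, none of whom has weight above $1/L$. Tastes are independent, with a smooth positive unimodal density, and customers play the largest equilibrium. We prove that on {\it every} such network, whatever its size and the strength of the interactions, the demand curve in each neighbourhood is deterministic up to displacements of order $L^{-1/2}$. We then consider homogeneous networks (vertex-transitive, or with independent ties and a transitive law) with $L$ large. Above the critical social strength, their demand curve is asymptotically the mean-field one cut by a single cliff, of width $O(L^{-1/2}\log^{3/2}L)$. The network matters only through the position of this cliff. At strong social influence the seller posts, asymptotically, the smaller of the cliff price and the mean-field optimum. For symmetric log-concave tastes, any given share of spatial ties in a non-random network makes the cliff come first, provided the influence is strong enough and the market is exponentially large in the neighbourhood size. The seller's safety margin then vanishes as $L\to\infty$.
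\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many goods are worth more to a person when others also buy them. Restaurants, fashionable objects and communication services are familiar cases. As in the threshold models of Schelling \cite{Schelling} and Granovetter \cite{Granovetter}, the same price may then support a large or a small clientele, and success can disappear suddenly. Becker \cite{Becker} invoked this fragility to explain why a crowded restaurant does not raise its prices.

Gordon, Nadal, Phan and Semeshenko \cite{GNPS} solved the seller's problem for a market equivalent to the zero-temperature Random Field Ising Model (RFIM) \cite{Sethna}. They found that the profit on the high-demand branch peaks just below the price at which this branch ends. Their customers respond to the fraction of buyers in the whole population. Real customers respond to people they know, and a good may be abandoned in one region while it thrives in another. As the price rises, a large market could thus lose its regions one by one, with a smooth total demand and no curse. Whether this happens is the question addressed here.

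Earlier work covers particular networks. The RFIM hysteresis loop is known on regular trees \cite{DSS}. On lattices, simulations show that rare droplets change the nature of the mean-field instability \cite{NBT}. Ding, Yang and Zhuang \cite{DYZ} located the reversal in dimensions two and three in the limit of vanishing disorder. For majority bootstrap percolation, a related model, Koval and Peres \cite{KP} showed that the threshold on a high-dimensional torus keeps moving until the side is a tower of exponentials. A large degree therefore does not, by itself, justify mean-field theory. In network games, the dependence between distant players is usually controlled by assuming weak interactions (see e.g.\ \cite{Xu}), which excludes the regime of interest.

The closest work is that of P\k{e}ski \cite{Peski}, who builds on the theory of contagion of Morris \cite{Morris}. He considers undirected networks of large degree. When degrees are comparable, he shows that equilibrium averages lie between the extreme mean-field solutions, and that no smaller interval works in general. He also shows that the solution selected by Maxwell's rule is always approximately an equilibrium, and is essentially the only one on certain planar lattices. For other networks these results leave the demand undetermined between the Maxwell price and the end of the high branch. At strong social influence, that is the range in which the seller operates.

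We close this gap for all homogeneous networks of large degree. The main tool is a concentration inequality for the demand in a neighbourhood (Theorem~\ref{th:conc}). It requires no homogeneity, no weak coupling and no geometric assumption, and it does not involve the number of customers. It implies that on a homogeneous network a patchwork of buying and non-buying regions can exist only in a vanishing window of prices. The demand follows the mean-field high branch up to a price $\tau$ and the low branch beyond it (Theorem~\ref{th:cliff}).

The consequence for a seller facing strong social influence is an alternative (Theorem~\ref{th:seller}). If the cliff lies above the optimum $p^*$ found in \cite{GNPS}, that optimum survives. If it lies below, the optimal price sticks to the cliff and the curse becomes exact as the degree grows. Under the assumptions of Theorem~\ref{th:spatial}, the second case occurs in large markets with even a small share of spatial ties. A comparable attraction to a precipice was found, by a different mechanism, in supply networks \cite{EGL}.

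Section~\ref{sec:customers} treats the demand and Section~\ref{sec:supply} the seller's problem. Section~\ref{sec:diagram} locates the cliff for several classes of networks. Section~\ref{sec:discussion} returns to Becker's question, and Section~\ref{sec:conclusion} states what remains open. The proofs are in the Appendices.

\section{Customers on a social network}
\label{sec:customers}

\subsection{The model}
\label{sec:model}

We use the normalized variables of \cite{GNPS}: the social strength is $j>0$, and the mean willingness to pay $h$ and the price $p$ are measured from the unit cost. Customers $i=1,\dots,N$ have independent tastes $x_i$, with cumulative distribution $F$ and density $f$ of zero mean and unit variance. Throughout, $f$ is positive and continuously differentiable, and $f'$ vanishes only at the maximum of $f$.

Customer $i$ gives weight $w_{ik}$ to customer $k$. A {\it network of degree $L$} is a matrix with
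\begin{equation}
w_{ii}=0,\qquad 0\le w_{ik}\le \frac1L,\qquad \sum_k \E\, w_{ik}=1 .
\label{eq:network}
\end{equation}
The ties $(w_{ik},w_{ki})$, $i<k$, are independent of each other and of the tastes. They may be deterministic, in which case we call the network {\it fixed}. It is {\it undirected} if $w_{ik}=w_{ki}$. When the set of buyers is $S$, the surplus of $i$ from buying is
\begin{equation}
h+x_i+j\,u_i(S)-p,\qquad u_i(S)=\min\Big\{1,\sum_{k\in S}w_{ik}\Big\}.
\label{eq:surplus}
\end{equation}
The cap at $1$ has no effect on a fixed network. The market of \cite{GNPS} is the complete graph.

A set $S$ is {\it self-sustaining} at price $p$ if (\ref{eq:surplus}) is nonnegative for all $i\in S$. The union $A(p)$ of all such sets is self-sustaining, and every customer outside it has a negative surplus. It is the largest Nash equilibrium, and it is the state reached by raising the price from a level at which everybody buys. We thus grant the seller the best possible coordination. We write
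\[
\eta_i(p)=\Prob\,[\,i\in A(p)\,],\qquad \eta(p)=\frac1N\sum_i\eta_i(p).
\]
These functions are nonincreasing and left-continuous.

A network is {\it homogeneous} if its law is invariant under a group of permutations that acts transitively on the customers. Then $\eta_i=\eta$ for all $i$. Examples are tori of any dimension and interaction range, hypercubes, Cayley graphs, Erd\H{o}s--R\'enyi graphs, and tori whose sites are linked independently with a distance-dependent probability. No constant below depends on $N$, which may be arbitrarily large compared with $L$.

\subsection{The fully connected benchmark}

We recall the mean-field picture from \cite{GNPS}. Let $\Gamma$ be the inverse of $s\mapsto 1-F(-s)$, and put
\[
\Phi_p(y)=1-F(p-h-jy),\qquad p^d(y)=h+jy-\Gamma(y).
\]
A fraction $y$ of buyers is a mean-field equilibrium if $y=\Phi_p(y)$, that is, if $p=p^d(y)$. Let $\eta_B$ be the point where $\Gamma'=1/f(-\Gamma)$ is smallest, and let $j_B=1/\max f$.

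For $j>j_B$ the derivative of $p^d$ vanishes at two points $\eta_L<\eta_B<\eta_U$. It is positive between them and negative elsewhere. Set $p_L=p^d(\eta_L)$ and $p_U=p^d(\eta_U)$. The {\it high branch} $\eta^+(p)\ge\eta_U$ exists for $p\le p_U$, and the {\it low branch} $\eta^-(p)\le\eta_L$ exists for $p\ge p_L$. We continue each branch as a constant beyond its end point. Maxwell's price $p_M\in(p_L,p_U)$ is defined by
\[
\int_{\eta^-(p_M)}^{\eta^+(p_M)}\big(p^d(y)-p_M\big)\,dy=0 .
\]
For symmetric $f$ one has $p_M=h+j/2$.

\subsection{Main step: local demand is self-averaging}

At a given price, one customer may trigger an avalanche of any size. The number of buyers in a neighbourhood can therefore have large fluctuations. Its graph as a function of the price, however, cannot.

\begin{theorem}
\label{th:conc}
Consider any network of degree $L$ and any $j>0$. Given numbers $b_k\in[0,1/L]$, let $v(p)=\min\{1,\sum_{k\in A(p)}b_k\}$. For all real $p,y$ and all $s>0$,
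\begin{equation}
\Prob\,[\,v(p)\le y\,]\;\Prob\,[\,v(p+s)\ge y+s\,]\;\le\;\exp\Big(-\frac{f_0\,L\,s^2}{16(1+j)}\Big),
\label{eq:conc}
\end{equation}
where $f_0$ is the minimum of $f$ on $[p-h-j-1,\;p-h+1]$.
\end{theorem}

The exponent is of order $Ls^2$, as it would be for $L$ customers who did not interact. The proof (Appendix~\ref{app:conc}) rests on two observations. First, a price cut of $j/L$ prevents the avalanche that the removal of one customer would cause. Each customer thus has a small effect on any threshold price. Second, raising all tastes is the same as cutting the price, so these small effects have a bounded sum. The entropy method then applies, as it does for self-bounding functions \cite{BLM}. Chatterjee \cite{Chatterjee} uses monotonicity and shift equivariance in a similar way for growing surfaces.

Taking $b_k=w_{ik}$ gives a closed equation for the purchase probabilities. Let $m_i(p)=\sum_k(\E\,w_{ik})\,\eta_k(p)$.

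\begin{corollary}
\label{cor:eq}
For every bounded interval $I$ there is $C=C(f,j,h,I)$ with the following property. Put $\rho=C\sqrt{(\log L)/L}$. On every network of degree $L\ge2$, for all $i$ and all $p\in I$,
\begin{equation}
\Phi_p\big(m_i(p+\rho)\big)-\rho\;\le\;\eta_i(p)\;\le\;\Phi_p\big(m_i(p-\rho)\big)+\rho .
\label{eq:closed}
\end{equation}
\end{corollary}

For $\rho=0$ these would be the equilibrium equations of Brock and Durlauf \cite{BD} on the network, in which tastes are private information. The corollary does not say which of their solutions is followed. In particular it need not be the largest one.

\subsection{The demand curve has a single cliff}

On a homogeneous network $m_i=\eta$, and (\ref{eq:closed}) is the mean-field equation up to a small change of price. A nonincreasing function cannot follow the unstable solution, which increases with $p$. It has to drop from one stable branch to the other. Define the {\it tipping price}
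\[
\tau=\sup\{p:\ \eta(p)\ge\eta_B\}.
\]

\begin{theorem}
\label{th:cliff}
Let $j>j_B$ and $\delta>0$. There is $C=C(f,j,h,\delta)$ such that, with $\Delta=C L^{-1/2}(\log L)^{3/2}$, every homogeneous network of degree $L\ge C$ satisfies $p_L-\delta\le\tau\le p_U+\delta$ and
\[
|\eta(p)-\eta^+(p)|\le\delta\quad\text{for } p\le\tau-\Delta,
\qquad
|\eta(p)-\eta^-(p)|\le\delta\quad\text{for } p\ge\tau+\Delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:cliff}. Theorem~\ref{th:conc} with $b_k=1/N$ shows that the result describes typical samples as well as their average.

The width is optimal up to the logarithm when $f$ has finite Fisher information. Indeed, shifting $L+1$ tastes by $t$ changes their joint law by $O(t\sqrt L)$ in total variation. On disjoint cliques of size $L+1$, the drop therefore takes a price interval of order at least $L^{-1/2}$.

On a fixed network, exchanging buyers and non-buyers gives the same theorem for the smallest equilibrium, with its own tipping price. This applies for instance to the nearest-neighbour RFIM on a $d$-dimensional torus of any side at least $3$. As $d\to\infty$, at any disorder below the mean-field critical value, each side of its hysteresis loop consists of the two mean-field branches joined by one drop.

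\section{The Supply: a monopolist facing a network}
\label{sec:supply}

The seller maximizes the expected profit per customer $\pi(p)=p\,\eta(p)$ over $p\ge0$. A maximizer exists, because $\pi$ is upper semicontinuous and tends to $0$ at infinity. We denote any maximizer by $\popt$.

We consider the regime in which a large clientele is worth having:
\begin{equation}
\sup_{p\ge p_L}p\,\eta^-(p)\;<\;p_L\,\eta^+(p_L).
\label{eq:H}
\end{equation}
For any $f$ and $h$ this holds once $j$ is large enough (Appendix~\ref{app:seller}). It implies $p_L>0$.

Since $p^d$ is concave and decreasing on $[\eta_U,1)$, so is $\eta^+$ on $(-\infty,p_U]$. Hence $\pi^+(p)=p\,\eta^+(p)$ is strictly concave on $[0,p_U]$. Its slope is positive at $0$ and tends to $-\infty$ at $p_U$. It has a unique maximizer $p^*\in(0,p_U)$, which is the optimal price of \cite{GNPS}. The safety margin $p_U-p^*$ is positive because sales start to fall steeply before they collapse.

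\begin{theorem}
\label{th:seller}
Let $j>j_B$, assume (\ref{eq:H}), and let $\delta>0$. There is $C=C(f,j,h,\delta)$ such that on every homogeneous network of degree $L\ge C$,
\[
\big|\popt-\min\{p^*,\tau\}\big|\le\delta .
\]
If moreover $\tau\le p^*-\delta$, then with $\Delta=CL^{-1/2}(\log L)^{3/2}$,
\begin{equation}
|\popt-\tau|\le\Delta,\qquad \eta(\popt)\ge\eta^+(\tau)-\delta,\qquad \eta(\popt+2\Delta)\le\eta^-(\tau)+\delta .
\label{eq:exact}
\end{equation}
\end{theorem}

We call (\ref{eq:exact}) the {\it exact curse}. The seller serves the high demand, and a price increase that tends to zero as $L\to\infty$ destroys it. No parameter has to be tuned for this to happen.

\section{The Seller's Phase Diagram}
\label{sec:diagram}

By Theorem~\ref{th:seller}, the network adds one coordinate, $\tau$, to the parameters $(j,h)$ of \cite{GNPS}. The surface $\tau=p^*$ separates a phase with a safety margin from a phase without one. We now examine which values $\tau$ can take.

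\subsection{Range of the tipping price}

\begin{proposition}
\label{prop:range}
Let $j>j_B$, and consider sequences of homogeneous networks with $L\to\infty$.

(a) If $\log N=o(L)$, then $\tau\to p_U$.

(b) For fixed undirected networks, the possible limits of $\tau$ are exactly the points of $[p_M,p_U]$.
\end{proposition}

Part (a) is elementary. The role of $p_M$ in part (b) is due to P\k{e}ski \cite{Peski}, and we only add an interpolation (Appendix~\ref{app:range}). Together with Theorem~\ref{th:cliff}, part (b) classifies the limiting demand curves of fixed undirected homogeneous networks. There is one for each $\tau\in[p_M,p_U]$, and there are no others.

\subsection{Spatial ties -- the exact curse}

A fixed network has a {\it corridor} of share $\kappa\in(0,1]$, width $M$ and length $n$ if there are disjoint sets $V_0,\dots,V_n$, of $M$ customers each, such that
\[
w_{ik}\ge\kappa/M\qquad\text{for all } i\in V_m,\ k\in V_{m+1},\ 0\le m<n .
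\]
For example, take a torus of any dimension $d\ge1$. Suppose each customer spreads a share $\alpha$ of his attention uniformly over the other sites within $\ell^\infty$-distance $2r$. The remaining share may be distributed in any translation-invariant way compatible with (\ref{eq:network}), for instance over the whole population. A row of cubes of side $r$ is then a corridor with $M=r^d$ and $\kappa=5^{-d}\alpha$.

\begin{theorem}
\label{th:spatial}
Let $f$ also be symmetric and log-concave, as are the logistic and Gaussian densities. For every $\kappa\in(0,1]$ and $h$ there is $j_0$ such that the following holds for each $j\ge j_0$ and all sufficiently large $L$. If a fixed homogeneous network of degree $L$ has a corridor of share $\kappa$, some width $M$, and length at least $F(-\kappa j/8)^{-M}$, then
\[
\tau\;\le\; h+\Big(1-\frac\kappa8\Big)j+1\;\le\;p^*-1 ,
\]
and the exact curse (\ref{eq:exact}) holds.
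\end{theorem}

Somewhere along the corridor a group of reluctant customers stops buying, and its defection spreads until it meets a group of enthusiasts. This competition is the one P\k{e}ski \cite{Peski} describes on the line. It shows only that some customers are lost early (Appendix~\ref{app:spatial}). Theorem~\ref{th:cliff} turns that loss into a collapse of the whole market at one price.

\section{Discussion: pricing when the network is unknown}
\label{sec:discussion}

The remarks of this section concern homogeneous networks in the limit $L\to\infty$, under (\ref{eq:H}).

\subsection{Becker's restaurant}

In a fully connected market the optimal price satisfies the usual first-order condition. An observer who measures the elasticity of demand finds nothing unusual about it. When $\tau<p^*$, the limiting profit has a strictly positive slope all the way up to the optimal price. The same observer would conclude that the seller charges too little, although any higher price loses the clientele. Apparent underpricing is then the choice of a fully informed, risk-neutral seller whose customers coordinate as well as they can.

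\subsection{No warning from sales}

Below their tipping prices, all homogeneous networks have the same limiting demand curve. That curve gives no indication of how close the cliff is. Consider a seller who raises the price in small fixed steps as long as the profit grows. He stops near $p^*$ if $\tau>p^*$, and he goes over the cliff if $\tau<p^*$.

Suppose he knows only that the network is fixed, undirected and homogeneous. By Proposition~\ref{prop:range}, the high demand is guaranteed below $p_M$ and at no price above it. For symmetric $f$ and large $j$ one has $p_M\sim j/2$ and $p^*\sim j$, so this caution costs about half of the mean-field profit.

\section{Conclusion}
\label{sec:conclusion}

When no neighbour has much weight, the demand curve of every neighbourhood is nearly deterministic, even across a collapse. On homogeneous networks the mean-field branches are therefore correct, while the mean-field collapse price may be wrong. At strong social influence, that one price decides whether the seller keeps a safety margin.

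Our results on the cliff are asymptotic in the degree. They do not decide whether the demand of an infinite lattice is discontinuous at fixed $L$, the question raised in \cite{DYZ}. They give no general formula for $\tau$. The corridor length in Theorem~\ref{th:spatial} has not been optimized, although Proposition~\ref{prop:range}(a) shows that a market size exponential in $L$ is necessary. Finally, homogeneity cannot simply be dropped from Theorem~\ref{th:cliff}, since a union of networks with different tipping prices has several cliffs. Theorem~\ref{th:conc} and Corollary~\ref{cor:eq} remain valid for such markets.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Appendices}

\subsection{Concentration: proof of Theorem~\ref{th:conc}}
\label{app:conc}

The proof does not use the normalization $\sum_k\E\,w_{ik}=1$. The left side of (\ref{eq:conc}) vanishes unless $0\le y<y+s\le1$, which we assume. Put $\varepsilon=(1+j)/L$.

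\paragraph{Removing one customer.}
Let $A^k(q)$ be the largest self-sustaining set at price $q$ that does not contain $k$. It depends neither on $x_k$ nor on the ties incident to $k$. Deleting $k$ from a set lowers every other surplus by at most $j/L\le\varepsilon$. Hence
\begin{equation}
A^k(q)\;\subset\;A(q)\setminus\{k\}\;\subset\;A^k(q-\varepsilon).
\label{eq:remove}
\end{equation}

\paragraph{A threshold price.}
The function $q\mapsto q-v(q)$ is strictly increasing and lies between $q-1$ and $q$. Define
\[
Z=\sup\{q:\ q-v(q)\le p-y\}.
\]
Then $Z\in[p-1,p+1]$, and $Z$ is determined by the values of $v$ on this interval. Moreover,
\begin{equation}
v(p)\le y\ \Rightarrow\ Z\le p,\qquad v(p+s)\ge y+s\ \Rightarrow\ Z\ge p+s .
\label{eq:events}
\end{equation}
Define $v^k$ and $Z_k$ in the same way from $A^k$. We need three properties.

(i) {\it $0\le Z-Z_k\le\varepsilon$.} By (\ref{eq:remove}), $v^k\le v$, so $Z_k\le Z$. Also $v^k(q-\varepsilon)\ge v(q)-\varepsilon$. Thus $(q-\varepsilon)-v^k(q-\varepsilon)\le q-v(q)$, which gives $Z_k\ge Z-\varepsilon$.

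(ii) {\it For given ties, $Z$ is Lipschitz in $x$, with $\partial_kZ\ge0$ and $\sum_k\partial_kZ\le1$ almost everywhere.} Here $\partial_k=\partial/\partial x_k$. Clearly $Z$ is nondecreasing in each taste. Adding $t\ge0$ to all tastes replaces $v(q)$ by $v(q-t)$, so it increases $Z$ by at most $t$. It follows that $Z$ is $1$-Lipschitz for the supremum norm, hence differentiable almost everywhere. Its derivative along $(1,\dots,1)$ is at most $1$.

(iii) {\it With all other variables held fixed,}
\begin{equation}
Z-Z_k\;\le\;\frac1{f_0}\int\partial_kZ\;f(x_k)\,dx_k .
\label{eq:osc}
\end{equation}
Let $J=[p-h-j-1,\,p-h+1]$. If $x_k$ is to the left of $J$, customer $k$ buys at no price in $[p-1,p+1]$, and $Z=Z_k$. If $x_k$ is to the right of $J$, he buys at all these prices, and $Z$ no longer depends on $x_k$. So $Z-Z_k\le\int_J\partial_kZ\,dx_k$, and $f\ge f_0$ on $J$.

\paragraph{The entropy bound.}
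Group the randomness into $N$ independent blocks. Block $k$ consists of $x_k$ and the ties between $k$ and the customers of larger index. Then $Z_k$ does not depend on block $k$. Write $\Ent\,Y=\E[Y\log Y]-\E Y\log\E Y$ and $\phi(t)=e^t-t-1$. The modified logarithmic Sobolev inequality \cite[Theorem~6.6]{BLM} states that, for any such $Z_k$ and any real $\lambda$,
\[
\Ent\,e^{\lambda Z}\;\le\;\sum_k\E\big[e^{\lambda Z}\phi\big(-\lambda(Z-Z_k)\big)\big].
\]
Let $|\lambda|\le1/\varepsilon$. We have $\phi(t)\le(e-2)t^2$ for $|t|\le1$. By (i), the $k$-th term is therefore at most $(e-2)\lambda^2\varepsilon\,\E[e^{\lambda Z}(Z-Z_k)]$. By (i) again, changing $x_k$ changes $e^{\lambda Z}$ by a factor at most $e$. So (\ref{eq:osc}) gives
\[
\E\big[e^{\lambda Z}(Z-Z_k)\big]\le\frac e{f_0}\,\E\big[e^{\lambda Z}\partial_kZ\big].
\]
We sum over $k$, and use (ii) and $e(e-2)<2$:
\begin{equation}
\Ent\,e^{\lambda Z}\le K\lambda^2\,\E\,e^{\lambda Z},\qquad K=2\varepsilon/f_0 .
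\label{eq:ent}
\end{equation}

We finish with Herbst's argument. For $\psi(\lambda)=\log\E\,e^{\lambda(Z-\E Z)}$, inequality (\ref{eq:ent}) reads $(\psi/\lambda)'\le K$. Since $\psi/\lambda\to0$ at $0$, we get $\psi(\lambda)\le K\lambda^2$ for $|\lambda|\le1/\varepsilon$. Let $Z'$ be an independent copy of $Z$. Take $\lambda=s/(4K)$, which is at most $1/\varepsilon$ because $s,f_0\le1$. Then
\[
\Prob[Z\le p]\;\Prob[Z\ge p+s]\le\Prob[Z'-Z\ge s]\le e^{-\lambda s+2K\lambda^2}=e^{-s^2/(8K)} .
\]
Together with (\ref{eq:events}), this is (\ref{eq:conc}). \qed

\subsection{The closed equation: proof of Corollary~\ref{cor:eq}}

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables in $[0,1/L]$ and $\E X\le1$, then
\begin{equation}
\Prob\,[\,|X-\E X|>s\,]\le2e^{-Ls^2/3}\qquad(0<s\le1).
\label{eq:bern}
\end{equation}
Take $s=C_1\sqrt{(\log L)/L}$. Choose $C_1$ so large that $s\ge\varepsilon$, that $2e^{-Ls^2/3}\le s$, and that the right side of (\ref{eq:conc}) is at most $s^2$ at all prices within distance $1$ of $I$. We shall have $\rho\ge s$, so we may assume $s\le1$.

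Let $v$ be as in Theorem~\ref{th:conc}, and let $\bar v=\E v$. Since $0\le v\le1$, each of the events $\{v(q)\le\bar v(q)+s\}$ and $\{v(q)\ge\bar v(q)-s\}$ has probability at least $s$. Apply (\ref{eq:conc}) at price $p-s$ with $y=\bar v(p-s)+s$, and at price $p$ with $y=\bar v(p+s)-2s$. We find that, with probability at least $1-2s$,
\begin{equation}
\bar v(p+s)-2s\;\le\; v(p)\;\le\;\bar v(p-s)+2s .
\label{eq:band}
\end{equation}

Now condition on the collection $\mathcal T$ of ties incident to $i$. All other variables keep their law. So (\ref{eq:band}) applies conditionally to $v(q)=u_i(A(q))$, with $b_k=w_{ik}$. The sets $A^i(q)$ are independent of $\mathcal T$. Hence (\ref{eq:remove}) gives, for $k\ne i$,
\[
\eta_k(q+\varepsilon)\;\le\;\Prob\,[\,k\in A(q)\mid\mathcal T\,]\;\le\;\eta_k(q-\varepsilon).
\]
The conditional mean $\bar v$ therefore satisfies
\[
\bar v(p-s)\le\sum_kw_{ik}\,\eta_k(p-2s),\qquad
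\bar v(p+s)\ge\sum_kw_{ik}\,\eta_k(p+2s)-\Big(\sum_kw_{ik}-1\Big)_+ .
\]
Apply (\ref{eq:bern}) to these three sums. With probability at least $1-5s$,
\[
m_i(p+2s)-4s\;\le\; u_i(A(p))\;\le\; m_i(p-2s)+4s .
\]
Both bounds are deterministic, and $i\in A(p)$ if and only if $h+x_i+j\,u_i(A(p))\ge p$. The function $\Phi_p$ is Lipschitz with constant $j\max f$. This proves (\ref{eq:closed}) with $\rho=(5+4j\max f)\,s$. \qed

\subsection{The cliff: proof of Theorem~\ref{th:cliff}}
\label{app:cliff}

We may assume $\delta<\min\{\eta_L,1-\eta_U\}$. Both $\eta(p)$ and all mean-field equilibria lie in $[\Phi_p(0),\Phi_p(1)]$. Choose a compact interval $I_0\supset[p_L,p_U]$ such that $\Phi_p(0)>1-\delta$ to its left and $\Phi_p(1)<\delta$ to its right. Then $\tau\in I_0$, and the claims on $\eta$ hold outside $I_0$. Apply Corollary~\ref{cor:eq} on $I=I_0+[-1,1]$, with $m_i=\eta_i=\eta$. Put
\[
R(p)=p^d(\eta(p))-p,\qquad g(p)=\eta(p-\rho)-\eta(p+\rho)\ge0 .
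\]
By (\ref{eq:closed}), $|\Phi_p(\eta(p))-\eta(p)|\le j(\max f)\,g(p)+\rho$. For $p\in I$, the numbers $\eta(p)$ and $\Phi_p(\eta(p))$ stay in a fixed compact subset of $(0,1)$, on which $\Gamma$ is Lipschitz. Since $R(p)=\Gamma(\Phi_p(\eta(p)))-\Gamma(\eta(p))$, we get
\begin{equation}
|R(p)|\le C_2\,\big(g(p)+\rho\big)\qquad(p\in I).
\label{eq:res}
\end{equation}
Thus the demand curve is either close to the mean-field curve or steep.

By compactness there is $\gamma>0$, with $\eta_L+\gamma<\eta_B<\eta_U-\gamma$, such that for $q\in I$ and $|p^d(y)-q|\le\gamma$,
\begin{equation}
\begin{aligned}
y\ge\eta_U-\gamma\ &\Rightarrow\ q\le p_U+\delta/2\ \text{ and }\ |y-\eta^+(q)|\le\delta/2,\\
y\le\eta_L+\gamma\ &\Rightarrow\ q\ge p_L-\delta/2\ \text{ and }\ |y-\eta^-(q)|\le\delta/2 .
\end{aligned}
\label{eq:compact}
\end{equation}

\paragraph{The unstable range is crossed quickly.}
The set $T=\{p:\ \eta_L+\gamma\le\eta(p)\le\eta_U-\gamma\}$ is an interval in $I_0$, possibly empty. On $[\eta_L+\gamma,\eta_U-\gamma]$ the slope of $p^d$ is at least some $c>0$. So $R$ is decreasing on $T$. When $p\pm\rho\in T$, inequality (\ref{eq:res}) gives
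\begin{equation}
R(p-\rho)-R(p+\rho)\;\ge\; c\,g(p)+2\rho\;\ge\;\max\{2\rho,\ c'|R(p)|\}
\label{eq:grow}
\end{equation}
for some $c'>0$.

Start from a point of $T$ where $R\ge0$, and move left within $T$ in steps of $2\rho$. By (\ref{eq:grow}) and the monotonicity of $R$, after $n\ge1$ steps $R\ge2\rho(1+c')^{n-1}$. Since $R$ is bounded, $T\cap\{R\ge0\}$ has length $O(\rho\log(1/\rho))$. Moving right gives the same bound for $T\cap\{R\le0\}$. So $T$ has length at most $\Delta_1=O(\rho\log(1/\rho))$. By the definition of $\tau$,
\begin{equation}
\eta(p)>\eta_U-\gamma\ \text{ for } p<\tau-\Delta_1,\qquad
\eta(p)<\eta_L+\gamma\ \text{ for } p>\tau+\Delta_1 .
\label{eq:sides}
\end{equation}

\paragraph{Identification of the branches.}
Fix an integer $n\ge2C_2/\gamma$, and put $\Delta_2=\Delta_1+3n\rho$. Take $L$ so large that $\rho\le1/n$ and $\Delta_2<1/2$. The values of $g$ at $n$ points spaced by $2\rho$ sum to at most $1$. At one of them $g\le1/n$, and so $|R|\le\gamma$ by (\ref{eq:res}). Every $p$ within distance $1/2$ of $I_0$ therefore lies between two prices $p'\le p\le p''$, at distance at most $2n\rho$ from $p$, at which $|R|\le\gamma$.

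Suppose also that $p\le\tau-\Delta_2$. By (\ref{eq:sides}), the first line of (\ref{eq:compact}) applies at $p'$ and at $p''$. Thus
\[
\eta^+(p'')-\delta/2\;\le\;\eta(p)\;\le\;\eta^+(p')+\delta/2 .
\]
Since $\eta^+$ is uniformly continuous, $|\eta(p)-\eta^+(p)|\le\delta$ for large $L$. Taking $p=\tau-\Delta_2$ also gives $\tau-\Delta_2\le p''\le p_U+\delta/2$, so $\tau\le p_U+\delta$ for large $L$. The second line of (\ref{eq:compact}) treats $p\ge\tau+\Delta_2$ in the same way, and gives $\tau\ge p_L-\delta$. Finally, $\Delta_2=O(L^{-1/2}(\log L)^{3/2})$. \qed

\subsection{Profit maximization: proof of Theorem~\ref{th:seller}}
\label{app:seller}

\paragraph{Location of the optimum.}
Apply Theorem~\ref{th:cliff} with a small accuracy $\delta'$, and call the resulting width $\Delta'$. We write $o(1)$ for terms that can be made arbitrarily small, uniformly in the network, by taking $\delta'$ small and then $L$ large. Since $\pi(p)\le p\,\Phi_p(1)\to0$, only a bounded range of prices matters.

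Let $q=\min\{p^*,\tau\}$. Because $\tau\ge p_L-\delta'$, the price $q$ is bounded away from $0$, and
\[
\pi(\popt)\;\ge\;\pi(q-\Delta')\;\ge\;\pi^+(q)-o(1)\;\ge\;\pi^+(p_L)-o(1).
\]
For $p\ge\tau+\Delta'$ the profit is at most the left side of (\ref{eq:H}) plus $o(1)$. Hence $\popt<\tau+\Delta'$.

For $p\le\tau+\Delta'$ we have $\eta(p)\le\eta(p-2\Delta')\le\eta^+(p)+o(1)$. It follows that $\pi^+(\popt)\ge\pi^+(q)-o(1)$. The function $\pi^+$ increases strictly on $[0,p^*]$ and decreases strictly on $[p^*,p_U]$. Since $\popt\le\min\{\tau,p_U\}+o(1)$, we conclude that $\popt=q+o(1)$. Dividing the profit by the price gives $\eta(\popt)\ge\eta^+(q)-o(1)$.

\paragraph{Distance to the cliff.}
Suppose $\tau\le p^*-\delta$. On $[-1,p^*]$ the branch $\eta^+$ is Lipschitz, and $\Phi_p'(\eta^+(p))=j/\Gamma'(\eta^+(p))$ is bounded above by a constant less than $1$. For small $\delta'$ there is thus $c>0$ such that $\Phi_p'\le1-c$ within distance $2\delta'$ of $\eta^+(p)$. Put $r(p)=|\eta(p)-\eta^+(p)|$. Subtract $\eta^+(p)=\Phi_p(\eta^+(p))$ from (\ref{eq:closed}). For $-1+\rho\le p\le\tau-\Delta'-\rho$ this gives
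\[
r(p)\le(1-c)\max\{r(p-\rho),\,r(p+\rho)\}+O(\rho).
\]
We iterate $\lceil c^{-1}\log(1/\rho)\rceil$ times. Then $r=O(\rho)$, and so $\pi=\pi^++O(\rho)$, on $[0,\tau-\Delta'']$, where $\Delta''=\Delta'+O(\rho\log(1/\rho))$. The slope of $\pi^+$ is bounded below by a positive constant on $[0,p^*-\delta]$. Hence $\popt\ge\tau-\Delta''-O(\rho)$.

This proves $|\popt-\tau|\le\Delta$ for a suitable $C$, which we choose so that $\Delta\ge\Delta'$. Then $\popt+2\Delta\ge\tau+\Delta'$, and Theorem~\ref{th:cliff} gives the last inequality in (\ref{eq:exact}). \qed

\paragraph{Strong social influence.}
Let $j\to\infty$ with $f$ and $h$ fixed. We have $f(-\Gamma(y))=1/j$ at $y=\eta_L$ and $y=\eta_U$. So $\eta_L\to0$, $\eta_U\to1$, and $z=-\Gamma(\eta_L)\to\infty$. Also $p_L=h+j\eta_L+z\to\infty$. For $p=p_L+t$ with $t\ge0$ we have $\eta^-(p)\le\Phi_p(\eta_L)=1-F(z+t)$. Hence
\[
p\,\eta^-(p)\;\le\; p_L\eta_L+\int_z^\infty xf(x)\,dx\;=\;o(p_L).
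\]
Since $p_L\eta^+(p_L)\ge p_L\eta_U$, condition (\ref{eq:H}) holds for large $j$.

Any fixed $y\in(0,1)$ eventually lies in $(\eta_L,\eta_U)$. Then $p^*\ge\pi^+(p^*)\ge y\,p^d(y)=jy^2+O(1)$. Also $p^*<p_U\le h+j$ for large $j$. Therefore $p^*/j\to1$.

\subsection{Range of $\tau$: proof of Proposition~\ref{prop:range}}
\label{app:range}

Theorem~\ref{th:cliff} gives $\limsup\tau\le p_U$ in both parts.

(a) Fix $p<p_U$, so that $\Phi_p(\eta_U)>\eta_U$. Let $S=\{k:\ h+x_k+j\eta_U\ge p\}$. For each $i$, the sum $\sum_{k\in S}w_{ik}$ has mean $\Phi_p(\eta_U)$. By (\ref{eq:bern}), all these sums exceed $\eta_U$ with probability at least $1-2Ne^{-cL}$ for some $c>0$, and this tends to $1$. On that event $S$ is self-sustaining. So $\eta(p)>\eta_B$ eventually, and $\tau\ge p$.

(b) We use two results of \cite{Peski}. For $p\ne p_M$, let $y^*$ be the maximizer of $\int_0^y(p^d(t)-p)\,dt$, called there the RU-dominant outcome. It equals $\eta^+(p)$ for $p<p_M$ and $\eta^-(p)$ for $p>p_M$. For every $\delta>0$:
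\begin{itemize}
\item On every fixed undirected network of sufficiently large degree, with probability at least $1-\delta$, some equilibrium has a fraction of buyers within $\delta$ of $y^*$ (Theorem~4 there).
\item Take the two-dimensional torus with equal weights within a given radius. If the radius and then the side are large enough, then with probability at least $1-\delta$ all equilibria have a fraction of buyers within $\delta$ of $y^*$ (Theorem~3 there, with the network of its Section~5.2).
\end{itemize}
The first result gives $\liminf\tau\ge p_M$. The second then gives tori $w^0$ with $L\to\infty$ and $\tau\to p_M$.

Let $w^1$ be the complete graph on the same customers. Its tipping price tends to $p_U$ by (a). The networks $w^\theta=(1-\theta)w^0+\theta w^1$, $0\le\theta\le1$, are fixed, undirected, homogeneous and of degree $L$. Passing from $\theta$ to $\theta'$ changes every surplus by at most $j|\theta-\theta'|$. So $\tau$ is Lipschitz in $\theta$, and it takes all intermediate values. \qed

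\subsection{Corridors: proof of Theorem~\ref{th:spatial}}
\label{app:spatial}

Put $t=\kappa j/8$ and $p=h+j-t$. By Appendix~\ref{app:seller}, we can choose $j_0>j_B$ so that for $j\ge j_0$ condition (\ref{eq:H}) holds and
\[
p+1\le p^*-1,\qquad \eta_U\ge0.9,\qquad F(-t)\le1/16 .
\]
The function $\log(2(1-F))$ is concave and vanishes at $0$. With the symmetry of $f$, this gives $1-F(3t)\le4F(-t)^3$. Hence
\begin{equation}
4\,\big(1-F(3t)\big)\le F(-t)^2 .
\label{eq:tails}
\end{equation}

Set $S_n=\emptyset$, and for $m=n-1,\dots,0$ define
\[
S_m=\big\{i\in V_m:\ x_i<-t+j\kappa\,|S_{m+1}|/M\big\}.
\]
If nobody in $S_{m+1}$ buys, then every $i\in V_m$ has $u_i\le1-\kappa|S_{m+1}|/M$, and so nobody in $S_m$ buys. By induction, $S_0\cap A(p)=\emptyset$.

Let $a=F(-t)^M$ and $z_m=\Prob[\,|S_m|\ge M/2\,]$. The tastes in $V_m$ are independent of $S_{m+1}$. Whatever $S_{m+1}$ is, we have $S_m=V_m$ with probability at least $a$. If $|S_{m+1}|\ge M/2$, a customer of $V_m$ stays outside $S_m$ only when $x_i\ge3t$. In that case, by (\ref{eq:tails}), the event $|S_m|<M/2$ has probability at most $2^M(1-F(3t))^{M/2}\le a$. Therefore
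\[
z_m\ge(1-a)z_{m+1}+a(1-z_{m+1}),\qquad z_n=0 .
\]
Since $n\ge1/a$, we obtain $z_0\ge\frac12\big(1-(1-2a)^n\big)\ge\frac12(1-e^{-2})>0.4$.

The expected fraction of non-buyers in $V_0$ thus exceeds $0.2$. By homogeneity, $\eta(p)<0.8$. On the other hand, Theorem~\ref{th:cliff} with $\delta=0.05$ gives $\eta\ge0.85$ at all prices up to $\tau-\Delta$. Hence $\tau<p+\Delta\le p+1$ for large $L$. So $\tau\le p^*-1$, and Theorem~\ref{th:seller} gives (\ref{eq:exact}) for every $\delta\le1$ once $L$ is large enough. \qed

\end{document}
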